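# Isoperimetric sets in the rotation group via an integral formula

Claude

*Autonomous unpublished manuscript*

> Let $SO(n)$ carry a bi-invariant metric and its Haar probability measure, and let $\Phi$ be the standard normal distribution function. We prove that, for every $0\le t_0<1$ and all sufficiently large $n$, the sets of least perimeter with a given measure in $[\Phi(-t_0),\Phi(t_0)]$ are exactly the sets $\{x:\langle a,xb\rangle\le s\}$, where $a$ and $b$ are unit vectors. The bound $1$ on $t_0$ cannot be increased. Consequently, for large $n$ and with the metric suitably scaled, $SO(n)$ has the same Cheeger constant as the sphere ${\bf S}^{n-1}$. The proof rests on an integral formula for the second fundamental form of a hypersurface, which plays the part of the Hessian term in the Lichnérowicz integral.

*Key words:* isoperimetric problem; orthogonal group; curvature; stable hypersurface

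2020 *Mathematics subject classification* 49Q20, 53C42, 60E15

## 1. Isoperimetry on the rotation group

The isoperimetric problem asks which sets of a given measure have the smallest boundary.

DEFINITION. Give $SO(n)$ the bi-invariant metric with $\langle X,Y\rangle=\frac12\operatorname{tr}X^TY$ on the space $\mathfrak g$ of skew matrices. Let $\mu$ be Haar probability measure, and let $\operatorname{Per}(E)$ be the perimeter of a Borel set $E$ divided by the volume of $SO(n)$. Sets that differ by a null set are identified. A set is *isoperimetric* if it has the least perimeter for its measure. A *coordinate half-space* is a set $\{x:\langle a,xb\rangle\le\sin\theta\}$, where $a,b\in{\bf S}^{n-1}$ and $|\theta|<\pi/2$.

We write $m=n-2$ and $\varphi=\Phi'$, and we always link a measure $v\in(0,1)$ to a real number $t$ by $v=\Phi(t)$. The map $x\mapsto xb$ is a Riemannian submersion onto ${\bf S}^{n-1}$, and taking inverse images preserves normalized measure and perimeter. So a coordinate half-space has measure and perimeter
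$$v=c_n\int_{-\pi/2}^\theta\cos^m s\,ds,\qquad S_n(v)=c_n\cos^m\theta,\qquad c_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}.\tag{1.1}$$

Our main result is Theorem 5.2. For $t_0<1$ and $n\ge n_0(t_0)$, it gives
$$\operatorname{Per}(E)\ge S_n(\mu(E))\qquad\bigl(\Phi(-t_0)\le\mu(E)\le\Phi(t_0)\bigr),\tag{1.2}$$
with equality only for coordinate half-spaces. For fixed $|t|>1$ and large $n$, coordinate half-spaces are not isoperimetric. Thus the solution changes type near the measures $\Phi(\pm1)$, which are about $0.16$ and $0.84$. We do not identify the solutions beyond these values, nor compute $n_0$.

Ritoré and Ros [15] solved the isoperimetric problem in $SO(3)={\bf RP}^3$, and Viana [17] solved it in all real projective spaces. For powers of a sphere, see Barthe [2] at measure $1/2$ and Yu [18] near $1/2$. Sharp inequalities on Lie groups are asked for in [12]. The standard estimate on $SO(n)$ comes from Ricci curvature [7], and at measure $1/2$ it falls short of (1.2) by a factor that tends to $\sqrt2$. Gaussian limits of the classical groups are obtained in [5]. Such a limit cannot select a minimizer, since all Gaussian half-spaces of a given measure have the same perimeter. We know of no earlier exact solution on $SO(n)$ for large $n$, at any measure.

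Our starting point is Blower's entropy formula [4]. Its second variation is the Lichnérowicz integral $\int(|\operatorname{Hess}\psi|^2+\operatorname{Ric}(\nabla\psi,\nabla\psi))\,d\mu$, and the transportation inequalities of [4] come from discarding the Hessian part of the formula. For a hypersurface with shape operator $B$, the corresponding integrand is $|B|^2+\operatorname{Ric}(N,N)$. In section two we show that on $SO(n)$ the integral of $|B|^2$ obeys an exact formula, which detects whether the normal $N$ is a matrix of rank two. Section three derives a rigidity statement from this. Sections four and five show that minimizers satisfy its hypothesis.

We identify tangent vectors $xX$ with $X\in\mathfrak g$. Then $\nabla_XY=D_XY+\frac12[X,Y]$, where $D$ differentiates matrix entries. The bracket is parallel, the curvature is $R(X,Y)Z=-\frac14[[X,Y],Z]$, and $\operatorname{Ric}=m/2$.

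Let $\Sigma$ be the reduced boundary of a set $E$, with outer unit normal $N:\Sigma\to\mathfrak g$. Let $\mathbf E$ denote the average over $\Sigma$, and $\Delta$ the Laplacian of $\Sigma$. Put $BX=\nabla_XN$ for $X\perp N$, put $BN=0$, and let
$$H=\operatorname{tr}B,\qquad P=|B|^2+m/2,\qquad L=\Delta+P,\qquad Q(f)=\mathbf E(|\nabla f|^2-Pf^2).$$
We write $\|\Lambda\|^2=\operatorname{tr}\Lambda^T\Lambda$ for matrices, and $|\cdot|$ for the Euclidean norms of vectors, of elements of $\mathfrak g$ and of tensors over $\mathfrak g$. Left-invariant fields are Killing fields, and the entries of $x$ are eigenfunctions on $SO(n)$ with eigenvalue $n-1$. Hence, with $G=-N^2$,
$$LN=\nabla H,\qquad \Delta x=-x\bigl((n-1)I-G+HN\bigr).\tag{1.3}$$

DEFINITION. Let $y(E)=\sqrt n\int_Ex\,\mu(dx)$, and let $\Psi(v,y)$ be a smooth function. We call $E$ a *$\Psi$-minimizer* if it minimizes $\operatorname{Per}(E)-\Psi(\mu(E),y(E))$ among the sets whose measure lies in some open subinterval of $(0,1)$.

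Perturbing the perimeter by a function of the barycentre is an idea of Barchiesi, Brancolini and Julin [1].

LEMMA 1.1. *For a $\Psi$-minimizer, $\Sigma$ is smooth, $H=\Psi_v+\sqrt n\operatorname{tr}(\Psi_y^Tx)$ and $\mathbf EP<\infty$. There are Lipschitz functions $0\le\chi_k\le1$, compactly supported in $\Sigma$, with $\chi_k\to1$ and $\mathbf E(P|\nabla\chi_k|^2)\to0$. For bounded $f$ with $\nabla f\in L^2$,*
$$Q(f)\ge\sqrt n\,\mathbf E\bigl(f^2\operatorname{tr}(\Psi_y^TxN)\bigr)+\operatorname{Per}(E)\,\Psi''[\xi,\xi],\qquad\xi=\bigl(\mathbf Ef,\sqrt n\,\mathbf E(fx)\bigr).\tag{1.4}$$

*Proof.* A local change in $E$ alters $\Psi$ by at most a constant times the measure of the change. So the regularity theory of almost minimal boundaries applies; see [10], Part III, and [13] for the Riemannian setting. It says that $\Sigma$ is a $C^{1,\alpha}$ hypersurface, of dimension $d$ say, that its area in a ball of radius $r$ is $O(r^d)$, and that $\overline\Sigma\setminus\Sigma$ is compact with dimension at most $d-7$. The first variation gives $H$, and smoothness follows by elliptic regularity.

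Let $f$ be smooth and compactly supported, and move $\Sigma$ by $x\exp(sfN)$. The area has second derivative $\int_\Sigma(|\nabla f|^2+(H^2-P)f^2)$, while $\int_Eg$ has second derivative $\int_\Sigma f^2(Hg+\partial_Ng)$. This gives (1.4) for such $f$.

As in [14], cover the singular set by finitely many balls with $\sum r_i^{d-4}$ small, and let $\chi_k$ be the minimum of the usual radial cutoffs. Then $\mathbf E|\nabla\chi_k|^2\to0$. Applying (1.4) to $\chi_k$ times a bump function shows that the integral of $P$ over a ball of radius $r$ is $O(r^{d-2})$. Hence $\mathbf E(P|\nabla\chi_k|^2)=O(\sum r_i^{d-4})\to0$, and (1.4) extends by approximation. ∎

These cutoffs give the divergence theorem on $\Sigma$ for tangent fields in $L^2$ with integrable divergence. We use this without further comment.

## 2. An integral formula for hypersurfaces

Let $(T_i)$ be an orthonormal basis of $\mathfrak g$, and let $D_i$ be the derivative along the tangential part of $T_i$. For $Y:\Sigma\to\mathfrak g$ put $\operatorname{div}Y=\sum\langle D_iY,T_i\rangle$, so that $\mathbf E\operatorname{div}Y=\mathbf E(H\langle Y,N\rangle)$. Write $u\wedge w=uw^T-wu^T$, so that $\langle u\wedge w,X\rangle=\langle u,Xw\rangle$. Using the standard basis of $\mathfrak g$, one finds
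$$\sum_iT_i\Lambda T_i=\Lambda^T-(\operatorname{tr}\Lambda)I.\tag{2.1}$$

For a matrix $\Lambda$, let $\hat\Lambda X=\Lambda X+X\Lambda^T$. For an operator $B$ on $\mathfrak g$, let $\operatorname{Rc}B=-\sum(BT_i)T_i$. Then
$$\langle B,\hat\Lambda\rangle=\operatorname{tr}(\Lambda^T\operatorname{Rc}B),\qquad\operatorname{Rc}\hat\Lambda=m\Lambda+(\operatorname{tr}\Lambda)I,\qquad|\hat\Lambda|^2=m\|\Lambda\|^2+(\operatorname{tr}\Lambda)^2.\tag{2.2}$$
Hence $\|\operatorname{Rc}B\|\le\sqrt{2n}\,|B|$. Also $\|\hat\Lambda\|_{op}\le\sqrt2\|\Lambda\|$, since $\|X\|_{op}\le|X|$ on $\mathfrak g$.

Put $\tau=H/m$ and make the orthogonal decomposition
$$B+\tau N\otimes N=\hat h+B_0,\qquad h=h^T,\qquad\operatorname{Rc}B_0=0.$$
Taking traces gives $\operatorname{tr}h=\tau$. Let $F=h+N/2$, and let $K=B+\frac12\operatorname{ad}_N$, so that $K_i=KT_i=D_iN$. Then
$$K=\hat F+B_0-\tau N\otimes N,\qquad P=|K|^2=m\|F\|^2+|B_0|^2,\tag{2.3}$$
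$$Z:=\operatorname{Rc}K=mF+\tau(I-G),\qquad FN+NF^T=F^TN+NF=\tau N-B_0N.\tag{2.4}$$
The last identity expresses $BN=0$.

The nonzero eigenvalues of $G$ occur in pairs $\alpha_j,\alpha_j$ with $\sum\alpha_j=1$. Put
$$q=\tfrac12\|G\|^2=\sum\alpha_j^2,\qquad\delta=1-q,\qquad\Omega X=NXN+\langle N,X\rangle N.$$
Thus $\delta\ge0$, with equality exactly when $N$ has rank two. For symmetric operators on $\mathfrak g$, put
$$\mathcal R(B,B')=\sum_{i,j}\langle[T_i,T_j],[BT_i,B'T_j]\rangle.$$

LEMMA 2.1. *We have*
$$\operatorname{Rc}\Omega=0,\qquad\langle\Omega N,N\rangle=\delta,\qquad|\Omega|^2=3\delta,\qquad\operatorname{tr}(\hat F^*\Omega\hat F)=\delta.\tag{2.5}$$
*Also $\mathcal R(B,B')=\operatorname{tr}(\operatorname{Rc}B\operatorname{Rc}B')-\mathcal S(B,B')$, where the symmetric bilinear form $\mathcal S$ satisfies*
$$|\mathcal S(B,B')|\le4|B||B'|,\quad\mathcal S(B,N\otimes N)=2\langle B,N\otimes N-\Omega\rangle,\quad\mathcal S(\hat h,B')=2\langle\hat h,B'\rangle.\tag{2.6}$$

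*Proof.* By (2.1), the operator $X\mapsto NXN$ has contraction $\operatorname{Rc}$ equal to $N^2$ and squared norm $2-q$. Since $\langle N^3,N\rangle=-q$, the first three identities follow. Next,
$$\hat F\hat F^*X=\widehat{FF^T}X+2hXh+\tfrac12NXN.$$
By (2.1), $\Omega$ is orthogonal to the first two of these operators. Its inner product with the third is $\frac12(3\delta-\delta)$.

We have $\mathcal R(X\otimes X,Y\otimes Y)=|[X,Y]|^2=\operatorname{tr}X^2Y^2-\operatorname{tr}XYXY$, so $\mathcal S$ is the bilinear extension of $\operatorname{tr}XYXY$. It is a complete contraction of two four-tensors on ${\bf R}^n$ of norms $2|B|$ and $2|B'|$, which gives the bound. The second formula of (2.6) follows from $\operatorname{tr}XNXN=-2\langle X,NXN\rangle$. It holds for every unit $N$, so the third follows from $\operatorname{Rc}\Omega=0$. ∎

The next formula comes from integrating by parts against the parallel curvature tensor, a device used by Matsushima [11] for harmonic forms.

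PROPOSITION 2.2. *On the boundary of a $\Psi$-minimizer,*
$$\begin{aligned}(m-1)\,\mathbf E\Bigl(P-m-\frac{H^2}m\Bigr)=\mathbf E\Bigl(&P\delta-nm\tau^2\delta+(m-2)|B_0|^2+\mathcal S(B_0,B_0)\\&+3n\tau\langle B,\Omega\rangle-3\operatorname{tr}K^*\Omega K-2\langle\nabla\tau,GN\rangle\Bigr).\end{aligned}\tag{2.7}$$
*Hence there is an absolute constant $C$ such that, for large $n$,*
$$\mathbf E\Bigl(P-m-\frac{H^2}m\Bigr)\ge\mathbf E\Bigl(\Bigl(1-\frac Cn\Bigr)\frac{P\delta}m-\Bigl(1+\frac Cn\Bigr)\frac{H^2\delta}m+\frac{|B_0|^2}2-\frac{C|\nabla H|}{n^2}\Bigr).\tag{2.8}$$

*Proof.* Let $(e_j)$ be an orthonormal frame of $\Sigma$, and consider the one-form $\omega(X)=\sum_j\langle[X,e_j],[N,Be_j]\rangle$. At a point where $\nabla_{e_i}e_j=-\langle Be_i,e_j\rangle N$, we obtain
$$\operatorname{div}\omega=\mathcal R(B,B)-H\mathcal R(B,N\otimes N)+\sum_j|[N,Be_j]|^2+\sum_{i,j}\langle[e_i,e_j],[N,(\nabla_{e_i}B)e_j]\rangle.$$
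Codazzi's equation is $(\nabla_XB)Y-(\nabla_YB)X=R(X,Y)N$. Also $\sum_{i,j}|[N,[T_i,T_j]]|^2=4m^2$, because $|\operatorname{ad}_X|^2=2m|X|^2$. So the last sum equals
$$-\frac18\sum_{i,j}|[N,[e_i,e_j]]|^2=-\frac{m^2}2+\frac14\sum_j|[N,[N,e_j]]|^2.$$
Since $\operatorname{tr}(B\operatorname{ad}_N^3)=0$, integration gives
$$\mathbf E\Bigl(\mathcal R(B,B)-H\mathcal R(B,N\otimes N)+\sum_i|[N,K_i]|^2\Bigr)=\frac{m^2}2.\tag{2.9}$$

We evaluate the three terms. By Lemma 2.1, (2.2), (2.3) and $\mathcal R(N\otimes N,N\otimes N)=0$,
$$\begin{aligned}\mathcal R(B,B)+2\tau\mathcal R(B,N\otimes N)&=\|mh+\tau I\|^2-2|\hat h|^2-\mathcal S(B_0,B_0)\\&=(m-2)\bigl(P-m/2-|B_0|^2\bigr)+3m\tau^2-\mathcal S(B_0,B_0).\end{aligned}$$
Since $K_i\perp N$, we have $D_i(GN)=(\hat G-\Omega)K_i$ and $-[N,[N,K_i]]=(\hat G+2\Omega)K_i$. Therefore
$$\mathcal R(B,N\otimes N)=\langle B,\hat G+2\Omega\rangle=\operatorname{div}(GN)+3\langle B,\Omega\rangle,$$
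$$\sum_i|[N,K_i]|^2=\sum_i\langle D_iN,D_i(GN)\rangle+3\operatorname{tr}K^*\Omega K.$$
Integration by parts, with (1.3) and $\langle GN,N\rangle=q$, gives
$$\mathbf E\bigl(\tau\operatorname{div}(GN)\bigr)=\mathbf E\bigl(m\tau^2q-\langle\nabla\tau,GN\rangle\bigr),$$
$$\mathbf E\sum_i\langle D_iN,D_i(GN)\rangle=\mathbf E\bigl(Pq-m\langle\nabla\tau,GN\rangle\bigr).$$
Substituting in (2.9), and using $H+2\tau=n\tau$, we obtain (2.7).

By (2.5), $\langle B,\Omega\rangle=\langle B_0,\Omega\rangle-\tau\delta$ and $|\langle B_0,\Omega\rangle|\le\sqrt{3\delta}\,|B_0|$. Further, $\|\hat F\|_{op}^2\le2P/m$ and $1\le2P/m$, so
$$\operatorname{tr}K^*\Omega K=(1-\tau^2)\delta+2\operatorname{tr}\hat F^*\Omega B_0+\operatorname{tr}B_0\Omega B_0\le C\bigl(P\delta/m+|B_0|^2\bigr).$$
Now (2.8) follows from (2.7) and the arithmetic-geometric mean inequality. ∎

We need a first bound on the perimeter, which we obtain by the method of differential inequalities [3].

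COROLLARY 2.3. *For each $t_*$ and all sufficiently large $n$, every set $E$ of measure $\Phi(t)$ with $|t|\le t_*$ satisfies*
$$\operatorname{Per}(E)\ge\sqrt{n-1}\,\varphi(t)(1-1/n).\tag{2.10}$$

*Proof.* Define $\varepsilon$ by $\varepsilon/(1+\varepsilon)=C/(nm)$, with $C$ from (2.8), and let $J(v)=\varphi(t)^{1+\varepsilon}$. The ratio $\operatorname{Per}(E)/J(\mu(E))$ tends to infinity as $\mu(E)\to0$ or $1$, by the Sobolev inequality on $SO(n)$. So it attains a minimum $\lambda>0$, at a $\lambda J$-minimizer. There $H=\lambda J'$, and (1.4) with $f=1$ gives
$$\mathbf EP\le-\lambda^2JJ''=\lambda^2(1+\varepsilon)\varphi(t)^{2\varepsilon}-\frac{\varepsilon H^2}{1+\varepsilon}\le\lambda^2-\frac{CH^2}{nm}.$$
As $0\le\delta\le1$, (2.8) gives $\mathbf EP\ge m-CH^2/(nm)$. Hence $\lambda^2\ge n-2$, and (2.10) follows because $\varepsilon=O(n^{-2})$. ∎

## 3. Rigidity of stable hypersurfaces

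Fix a unit vector $b$, and put $\Pi=I-bb^T$, $U=\Pi N\Pi$ and $p=Nb$. Then
$$N=U+p\wedge b,\qquad|U|^2+|p|^2=1,\qquad(I-G)b=|U|^2b+Up.\tag{3.1}$$
We have $\delta\ge2\alpha_j(1-\alpha_j)$ for each $j$, and $q\ge|p|^4$. Hence
$$2|U|^2\ge\delta\ge2\langle(G-G^2)b,b\rangle=2\bigl(|U|^2-|U|^4-|Up|^2\bigr).\tag{3.2}$$

Stability gives an inequality in the direction opposite to (2.8). The proof adapts the conformal method of Hersch [8] and of El Soufi and Ilias [6] to the map $x\mapsto xb$.

LEMMA 3.1. *Let $n\ge5$, and let $\Sigma$ bound a smooth domain or a $\Psi$-minimizer. Suppose that $H$ is constant and that $Q(f)\ge0$ for Lipschitz $f$ with $\mathbf Ef=0$. Then, for every unit vector $b$,*
$$\mathbf EP-m-\frac{H^2}m\le(m-1)\Bigl(\frac1{m-2}-\tau^2\Bigr)\mathbf E|U|^2.\tag{3.3}$$

*Proof.* The distribution of $xb$ under $\mathbf E$ has no atoms. By Hersch's lemma, there is therefore a Möbius transformation $\gamma$ of ${\bf S}^{n-1}$ with $\mathbf E\gamma(xb)=0$. Its conformal factor at $xb$ is $1/w$, where $w=\sqrt{1+|a|^2}-\langle a,xb\rangle$ for some $a\in{\bf R}^n$. Let $k=|D(xb)|^2=m+|U|^2$. Summing $Q\ge0$ over the components of $\gamma(xb)$ gives $\mathbf EP\le\mathbf E(kw^{-2})$.

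Put $z=\Pi x^Ta/w$. Then $2\langle a,xb\rangle/w=w^{-2}+|z|^2-1$ and $|\nabla w|^2/w^2=|z|^2-\langle z,p\rangle^2$. By (1.3) and (3.1), $\Delta(xb)=-kxb-x(Up+Hp)$. So the identity $\mathbf E\Delta\log w=0$ reads
$$\mathbf E(kw^{-2})=\mathbf E\bigl(k-(k-2)|z|^2-2\langle z,p\rangle^2-2\langle z,Up+Hp\rangle\bigr).$$
We maximize the integrand over $z$. Since $Up\perp p$, this gives
$$\mathbf EP\le\mathbf E\Bigl(m+|U|^2+\frac{|Up|^2}{k-2}+H^2\frac{1-|U|^2}{m-|U|^2}\Bigr).$$
Finally, $|Up|\le|U|$, and $(1-s)/(m-s)\le1/m-(m-1)s/m^2$ for $0\le s\le1$. ∎

DEFINITION. A set $E$ of measure $\Phi(t)$ is *admissible*, with constant $C_0$, if it is a $\Psi$-minimizer for a function
$$\Psi(v,y)=\sqrt{n-1}\,\bigl(\varphi(\Phi^{-1}(v))+\psi(v,y)/n\bigr),$$
where $|t|\le C_0$, $|\operatorname{Per}(E)/\sqrt{n-1}-\varphi(t)|\le C_0/n$, and the first two derivatives of $\psi$ at $(\mu(E),y(E))$ have operator norm at most $C_0$.

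Until the end of section four, we consider a sequence of admissible sets with $n\to\infty$ and $C_0$ fixed. Constants $C$ depend only on $C_0$, and $n$ is large.

LEMMA 3.2. *For admissible sets,*
$$|H|\le C\sqrt n,\quad|\nabla H|\le C,\quad|\nabla^2H|\le C\sqrt P,\quad\mathbf E(H+t\sqrt n)^2\le C/n,\tag{3.4}$$
$$|\mathbf EP-n|\le C,\qquad\mathbf E|B_0|^2\le C,\qquad\mathbf E\|K\|_{op}^2\le C.\tag{3.5}$$
*For bounded $f:\Sigma\to{\bf R}$ and $Y:\Sigma\to\mathfrak g$ with square integrable derivatives,*
$$Q(f)+n(\mathbf Ef)^2+C\,\mathbf Ef^2\ge0,\tag{3.6}$$
$$\mathbf E\bigl(P(f-\mathbf Ef)^2\bigr)\le2\mathbf E|\nabla f|^2,\qquad|\mathbf E(Pf)-\mathbf EP\,\mathbf Ef|\le C\bigl(n\mathbf E|\nabla f|^2\bigr)^{1/2},\tag{3.7}$$
$$\mathbf E(\operatorname{div}Y)^2\le C\,\mathbf E\bigl(|DY|^2+P|Y|^2\bigr).\tag{3.8}$$

*Proof.* Let $\ell(x)=\operatorname{tr}\Lambda^Tx$ with $\|\Lambda\|\le1$. Then $|\ell|\le\sqrt n$, and the gradient and Hessian of $\ell$ on $SO(n)$ have norms at most $\sqrt2$ and $\sqrt{2n}$. By Lemma 1.1, $H$ is a constant $-t\sqrt n+O(n^{-1/2})$ plus a bounded multiple of such an $\ell$. This gives the first three bounds of (3.4).

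By (1.3), $(n-1)\mathbf E\ell^2\le2+C\sqrt n\,\mathbf E|\ell|$. So $\mathbf E\ell^2\le C/n$ for all such $\ell$. This completes (3.4), and shows that $n\|\mathbf E(fx)\|^2\le C\mathbf Ef^2$.

Now (1.4) gives (3.6), and $f=1$ gives $\mathbf EP\le n+C$. By (2.8), $\mathbf EP\ge n-C+\frac12\mathbf E|B_0|^2$. By (2.3),
$$\|K\|_{op}^2\le C(P/n+|B_0|^2).\tag{3.9}$$
This proves (3.5). Since $P\ge m/2$, (3.7) follows from (3.6) and the Cauchy–Schwarz inequality.

For (3.8), let $V$ be the tangential part of $Y$. Then $\operatorname{div}Y=\operatorname{div}V+H\langle Y,N\rangle$ and $|\nabla V|^2\le C(|DY|^2+P|Y|^2)$. Bochner's formula gives $\mathbf E(\operatorname{div}V)^2\le\mathbf E(|\nabla V|^2+\operatorname{Ric}_\Sigma(V,V))$ for compactly supported $V$. Gauss's equation gives $\operatorname{Ric}_\Sigma\le m/2+H^2/4\le CP$. We apply these to $\chi_kY$ and let $k\to\infty$. ∎

LEMMA 3.3. *For a unit vector $b$, let $\epsilon=\mathbf E(n^{-1}|DU|^2+n^{-1}P|U|^2+|B_0|^2)$. Then $\epsilon\le C$, and*
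$$\mathbf E\Bigl(n|B_0N|^2+n|Fb-\tau b|^2+\bigl|\nabla|U|\bigr|^2+|D(Up)|^2\Bigr)\le C\epsilon.\tag{3.10}$$
*In particular,*
$$\mathbf E\bigl(|B_0N|^2+|Fb|^2+|Gb-(\mathbf EG)b|^2\bigr)\le C/n.\tag{3.11}$$

*Proof.* We have $\epsilon\le C$ by (3.5), since $|DU|^2\le P$. Note also that $\mathbf E|U|^2\le C\epsilon$. We treat the four terms of (3.10) in order.

(i) The operator $\Omega$ is a quadratic function $\Omega(N,N)$ of $N$. By (2.5), the associated bilinear map has norm at most an absolute constant, and $\Omega(p\wedge b,p\wedge b)=0$. Thus $\Omega=\Omega(U,2N-U)$, and $\mathbf E(|D\Omega|^2+P|\Omega|^2)\le Cn\epsilon$. For constant $T\in\mathfrak g$, (2.4) gives
$$\operatorname{div}(\Omega T)=\langle T,HN-ZN-NZ^T\rangle=\langle T,mB_0N-2\tau(I-G)N\rangle.$$
We sum (3.8) over $T=T_i$ and use $|(I-G)N|^2\le\delta\le2|U|^2$.

(ii) For a constant matrix $\Lambda$, (2.2) gives $\operatorname{div}(\hat\Lambda N)=\operatorname{tr}\Lambda Z$. Take $\Lambda=\frac12I-bb^T$, and then $\Lambda=bw^T$ with $w\perp b$. As $\operatorname{tr}Z=2H$, we obtain
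$$\operatorname{div}U=H-\langle Zb,b\rangle,\qquad\operatorname{div}(Uw\wedge b)=\langle Zb,w\rangle.$$
Apply (3.8) to these fields, with $w$ running through an orthonormal basis of $b^\perp$. The result is $\mathbf E|Zb-Hb|^2\le Cn\epsilon$. Now $Zb-Hb=m(Fb-\tau b)+\tau(I-G)b$, and $|(I-G)b|\le2|U|$.

(iii) By (2.3),
$$D_iU=\Pi(\hat FT_i)\Pi+\Pi(B_0T_i)\Pi-\tau\langle N,T_i\rangle U.\tag{3.12}$$
Split $\mathfrak g$ into $\mathfrak{so}(b^\perp)$ and $b^\perp\wedge b$, and use (2.2) in dimension $n-1$. This gives
$$\sum_i|\Pi(\hat FT_i)\Pi|^2\ge(n-3)\|\Pi F\Pi\|^2+(n-2)|\Pi Fb|^2\ge(n-3)\|\Pi F\|^2.$$
Hence $\mathbf E\|\Pi F\|^2\le C\epsilon$. By (3.12) again, $|\nabla|U||\le C(\|\Pi F\|+|B_0|+|U|)$.

(iv) We have $D_i(Up)=(D_iU)p+UK_ib$, and $\sum_i|\Lambda T_iw|^2\le\|\Lambda\|^2|w|^2$ for all $\Lambda$ and $w$. So (3.12) gives
$$|D(Up)|^2\le C\bigl(\|\Pi F\|^2+n|F^Tp|^2+|B_0|^2+|U|^2+|U|^2\|K\|_{op}^2\bigr).$$
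By (2.4), $F^Tp=-N(Fb-\tau b)-(B_0N)b$. Hence (i), (ii), (iii) and (3.9) complete the proof of (3.10).

Finally, (3.1) and (3.10) give $\mathbf E|D(Gb)|^2\le C$. So (3.11) follows from (3.7) and $\tau^2\le C/n$. ∎

PROPOSITION 3.4. *Suppose in addition that $\psi$ does not depend on $y$, that $|t|\le t_1<1$, and that the largest eigenvalue $\beta$ of $\mathbf EG$ tends to $1$. Then, for large $n$, $E=\{x:xb\in E'\}$ for some unit vector $b$ and some $E'\subset{\bf S}^{n-1}$.*

*Proof.* Let $b$ be a unit eigenvector for $\beta$. Put $u=|U|$ and $e=\mathbf Eu^2=1-\beta$, so that $e\to0$ and $e\le C\epsilon$. By (3.1), $\mathbf E(Up)=0$. Hence (3.7) and (3.10) give
$$\mathbf E(P|Up|^2)+\mathbf E\bigl(P(u-\mathbf Eu)^2\bigr)\le C\epsilon.$$
With (3.5) and the Cauchy–Schwarz inequality, we deduce
$$\mathbf E(Pu^2)=ne+O(\sqrt n\,\epsilon),\qquad\mathbf E(Pu^4)\le C\epsilon+Cne^2=o(n)\epsilon.\tag{3.13}$$
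By (3.2), therefore, $\mathbf E(P\delta)\ge2ne-o(n)\epsilon$ and $\mathbf E\delta\le2e$.

Here $H$ is constant, $H^2/m=t^2+o(1)$, and Lemma 3.1 applies by (1.4). Combining (2.8) with (3.3), we obtain
$$2(1-t^2)e+\tfrac12\mathbf E|B_0|^2-o(1)\epsilon\le\mathbf EP-m-\frac{H^2}m\le(1-t^2)e+o(1)\epsilon.\tag{3.14}$$
Since $LU=0$, we have $\mathbf E|DU|^2=\mathbf E(Pu^2)$. So (3.13) gives $\epsilon=2e+\mathbf E|B_0|^2+o(1)\epsilon$. Then (3.14) gives $\epsilon\le o(1)\epsilon$, and hence $\epsilon=0$ for large $n$.

Thus $U=0$, and $N$ is orthogonal to every $X\in\mathfrak g$ with $Xb=0$. The distributional derivatives of $1_E$ along these left-invariant fields vanish. So $E$ is invariant under right multiplication by the stabilizer of $b$. ∎

## 4. The normal and the barycentre

The quantity $q$ is defined pointwise on $\Sigma$, whereas Proposition 3.4 requires one vector $b$ for the whole of $\Sigma$. To pass between them, we need control of the derivative of $B$. Following Schoen, Simon and Yau [16], we combine Simons's identity with stability.

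LEMMA 4.1. *For admissible sets, $\mathbf EP^{3/2}\le Cn^{3/2}$ and $\mathbf E|D(B/\sqrt P)|^2\le Cn$.*

*Proof.* As the ambient curvature is parallel, Simons's identity ([9], Lemma 2.1) reads
$$\begin{aligned}\tfrac12\Delta|B|^2={}&|\nabla B|^2+\langle B,\nabla^2H\rangle+H\operatorname{tr}B^3-|B|^4+\tfrac m2|B|^2\\&+\tfrac14H\mathcal R(B,N\otimes N)-\tfrac12\mathcal R(B^2,N\otimes N)-\tfrac12\mathcal R(B,B).\end{aligned}$$
By Lemma 2.1, $|\mathcal R(B',N\otimes N)|\le C\sqrt n\,|B'|$ and $|\mathcal R(B,B)|\le Cn|B|^2$. Put $\rho=\sqrt P$ and $\Theta=|\nabla B|^2-|\nabla\rho|^2$. By (3.4), there is a constant $C_1$ such that
$$\rho\Delta\rho\ge\Theta-\rho^4-C_1\sqrt n\,\rho^3.$$
The pair $(\sqrt{m/2},B)$ has length $\rho$, so $\Theta\ge P|\nabla(B/\rho)|^2\ge0$.

Let $f=\rho+(C_1+1)\sqrt n$. Then $Lf\ge\Theta/\rho+\sqrt n\rho^2$, and hence $fLf\ge\Theta+\sqrt n\rho^3$. By (3.6),
$$\mathbf E\bigl(f^2|\nabla\chi_k|^2-\chi_k^2fLf\bigr)=Q(\chi_kf)\ge-Cn^2.$$
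Letting $k\to\infty$ gives $\mathbf E(\Theta+\sqrt n\rho^3)\le Cn^2$. Finally, for tangent $X$,
$$D_XB=\nabla_XB-B^2X\otimes N-N\otimes B^2X-\tfrac12[\operatorname{ad}_X,B],$$
so $|D(B/\rho)|^2\le C(\Theta/P+P)$. ∎

For a set $E$ of measure $\Phi(t)$, let $A=y(E)/\varphi(t)$ be its normalized barycentre.

PROPOSITION 4.2. *For admissible sets, $\|A\|\le C$, and in the norm $\|\cdot\|$,*
$$\mathbf E(xN)=-A+o(1),\qquad\sqrt n\,\mathbf Ex=-tA+o(1),\qquad\mathbf EG=A^TA+o(1).\tag{4.1}$$
*Moreover,*
$$\mathbf Eq=\|\mathbf EG\|^2+o(1).\tag{4.2}$$

*Proof.* The divergence theorem on $E$ gives $\operatorname{Per}(E)\,\mathbf E(xN)=-(n-1)y(E)/\sqrt n$. Since $\|xN\|=\sqrt2$, this bounds $A$ and gives the first statement of (4.1). The second follows from $\mathbf E\Delta x=0$, (1.3) and (3.4).

For a unit vector $b$ and tangent $X$, we have $D_X(xNb)=x(XFb+FXb+(B_0X)b)$. Hence $\mathbf E|D(xNb)|^2\le C$ by (3.5) and (3.11). By (3.7), the positive semidefinite matrix $\mathbf EG-\mathbf E(xN)^T\mathbf E(xN)$ has operator norm at most $C/n$. Its trace is at most $2$, so the third statement follows.

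For (4.2), fix $\sigma>0$. Let $\Pi'$ be the spectral projection of $\mathbf EG$ for the eigenvalues greater than $\sigma$, so that $\Pi'$ has rank at most $2/\sigma$. In this proof we put
$$\Pi=I-\Pi',\quad U=\Pi N\Pi,\quad G_1=-U^2,\quad q_1=\tfrac12\|G_1\|^2,\quad F_1=\Pi F\Pi=h_1+U/2.$$
Write $f\approx g$ when $\mathbf E\|f-g\|^2\to0$. The $o$-terms may depend on $\sigma$, but the constants $C$ do not. By (3.11) and (2.4),
$$F\Pi'\approx0,\qquad G\Pi'\approx(\mathbf EG)\Pi',\qquad F^TN+NF\approx0.\tag{4.3}$$

Let $V=N\Pi'$. Since $N=F-F^T$, we have $\Pi'V\approx0$, so $N\approx U+V-V^T$ and $V^2\approx0$. Also $V^TV\approx(\mathbf EG)\Pi'$ and $UV\approx-\Pi G\Pi'\approx0$, while $VU=0$. Hence $G\approx G_1+VV^T+V^TV$, where the summands are asymptotically orthogonal. This gives
$$\mathbf Eq=\|(\mathbf EG)\Pi'\|^2+\mathbf Eq_1+o(1).\tag{4.4}$$
As $0\le G_1\le\Pi G\Pi$, both $\|\mathbf EG_1\|^2$ and $\|(\mathbf EG)\Pi\|^2$ are at most $2\sigma$. So (4.2) will follow, on letting $n\to\infty$ and then $\sigma\to0$, once we prove
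$$(\mathbf Eq_1)^2\le C\|\mathbf EG_1\|+o(1).\tag{4.5}$$

We first compute $LG_1$. Expand $-\sum(D_iU)^2$ by (2.3) and (2.1). The terms that involve $B_0-\tau N\otimes N$ have mean norm $O(\sqrt n)$, by (3.5). The others give $(\operatorname{tr}\Pi)\,\Pi FF^T\Pi+O(\sqrt n\|F\|^2)$. Using (4.3) and (1.3), and measuring errors in $L^1$, we obtain
$$-\sum_i(D_iU)^2=nF_1F_1^T+o(n),\qquad LG_1=-PG_1+2nF_1F_1^T+o(n).\tag{4.6}$$

Next we compute $Q(G_1)$, summed over the entries, in two ways. We have
$$\sum_i\|D_iG_1\|^2=-2\sum_i\operatorname{tr}\bigl(G_1(D_iU)^2\bigr)+2\sum_i\operatorname{tr}\bigl((UD_iU)^2\bigr).$$
The operator $X\mapsto UXU$ has Hilbert–Schmidt norm at most $\sqrt2$. So the last sum has modulus at most $C\|K\|_{op}|K|$, whose mean is $O(\sqrt n)$. Hence
$$Q(G_1)=\mathbf E\bigl(2n\operatorname{tr}(G_1F_1F_1^T)-2Pq_1\bigr)+o(n).$$
But $Q(G_1)=-\mathbf E\operatorname{tr}(G_1LG_1)$, and by (4.6) this equals the same expression with the opposite sign. Since $|\nabla q_1|\le C\|K\|_{op}$, we can apply (3.7) to $q_1$, and conclude that
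$$Q(G_1)=o(n),\qquad\mathbf E\operatorname{tr}(G_1F_1F_1^T)=\mathbf Eq_1+o(1).\tag{4.7}$$

Let $W=Uh_1-h_1U$. Then $F_1F_1^T=h_1^2+\frac14G_1+\frac12W$, and $W$ is orthogonal to $G_1$ and to $h_1^2$. So (4.7) gives $\mathbf E\|Uh_1\|^2=\frac12\mathbf Eq_1+o(1)$. By (4.3), $F^T\Pi'\approx-N\Pi'$ and $\Pi'F\approx\Pi'N$, so
$$h_1U+Uh_1=\Pi\bigl(F^TN+NF-F^T\Pi'N-N\Pi'F\bigr)\Pi\approx0.$$
The parallelogram law now gives
$$\mathbf E\|W\|^2=2\mathbf Eq_1+o(1).\tag{4.8}$$

We test $LG_1$ against the matrix function
$$f=\frac{[U,\Pi(\operatorname{Rc}B)\Pi]}{\sqrt{nP}}=\frac{mW}{\sqrt{nP}}+O(n^{-3/2}),$$
where we have used $\operatorname{Rc}B=mh+\tau(I-G)$. We have $\|f\|\le C$, and $\mathbf E|Df|^2\le Cn$ by Lemma 4.1. Writing $Q(\cdot,\cdot)$ for the bilinear form of $Q$, we obtain from (4.6)
$$-Q(G_1,f)=m\,\mathbf E\bigl(\|W\|^2\sqrt{n/P}\bigr)+o(n).$$
The Cauchy–Schwarz inequality for the nonnegative form (3.6), together with (4.7), gives
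$$|Q(G_1,f)|\le Cn\|\mathbf EG_1\|+o(n).$$
Finally, $\|W\|^2\le CP/n$, so Lemma 4.1 gives
$$(\mathbf E\|W\|^2)^2\le\mathbf E\bigl(\|W\|^2\sqrt{n/P}\bigr)\,\mathbf E\bigl(\|W\|^2\sqrt{P/n}\bigr)\le C\|\mathbf EG_1\|+o(1).$$
With (4.8), this proves (4.5). ∎

## 5. Isoperimetric sets

We now refine (2.10) by a term that depends on the barycentre. Fix a smooth nondecreasing function $g:[0,\infty)\to[0,3]$ with $g(s)=s$ for $s\le2$ and $g$ constant for $s\ge4$. For any set $E$ with $0<\mu(E)<1$, let
$$\kappa(E)=g(\|A^TA\|^2).$$
For admissible sets, Proposition 4.2 gives $\kappa(E)=\mathbf Eq+o(1)$, since $q\le1$.

PROPOSITION 5.1. *For each $t_*$, uniformly over sets $E$ of measure $\Phi(t)$ with $|t|\le t_*$,*
$$\operatorname{Per}(E)\ge\sqrt{n-1}\,\varphi(t)\Bigl(1+\frac{(t^2-1)\kappa(E)-o(1)}{4n}\Bigr)\qquad(n\to\infty).\tag{5.1}$$

*Proof.* Let $\eta>0$, and choose $t^*\ge t_*$ with $\eta(t^*)^4>1+(t^*)^2$. By compactness and lower semicontinuity, the expression
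$$n\Bigl(\frac{\operatorname{Per}(E)}{\sqrt{n-1}\,\varphi(t)}-1\Bigr)-\frac{(t^2-1)\kappa(E)}4+\eta(t^4+4)$$
attains a minimum $-\lambda$ over the sets with $|t|\le t^*$. As $\eta$ is arbitrary, it suffices to show that $\lambda\le0$ for large $n$.

Suppose that $\lambda>0$ along a sequence $n\to\infty$. By (2.10), $\lambda$ is bounded, and a minimizing set $E$ has $|t|<t^*$. Put
$$j=\tfrac14(t^2-1)\kappa-\eta(t^4+4)-\lambda,\qquad\psi=\varphi(t)j,$$
regarded as functions of $(v,y)$. Then $\operatorname{Per}\ge\Psi$ for $|t|\le t^*$, with equality at $E$. The first two derivatives of $\psi$ are bounded independently of $n$, so $E$ is admissible.

Take $f=1$ in (1.4), and use (4.1). With $\xi=(1,-tA)$, this gives
$$\mathbf EP\le n-1+j+\operatorname{tr}(\psi_y^TA)-\varphi(t)\psi''[\xi,\xi]+o(1).$$
For fixed $A$, the curve $v\mapsto(v,\varphi(t)A)$ has velocity $\xi$ and acceleration $(0,-A/\varphi(t))$, and $\kappa$ is constant along it. So, with primes denoting $t$-derivatives at fixed $\kappa$,
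$$\varphi(t)\psi''[\xi,\xi]-\operatorname{tr}(\psi_y^TA)=\varphi(t)\frac{d^2}{dv^2}\bigl(\varphi(t)j\bigr)=j''-tj'-j.$$
Now $j''-tj'-2j=(1-t^2)\kappa+\eta(6(t^2-1)^2+2)+2\lambda$. Therefore
$$\mathbf EP\le n-1-(1-t^2)\kappa(E)-2\eta+o(1).\tag{5.2}$$

On the other hand, $|\nabla\delta|\le C\|K\|_{op}$, so $\mathbf E(P\delta)=n\mathbf E\delta+O(\sqrt n)$ by (3.5) and (3.7). Hence (2.8) and (3.4) give
$$\mathbf EP\ge m+t^2+(1-t^2)\mathbf E\delta-o(1)=n-1-(1-t^2)\mathbf Eq-o(1).$$
Since $\mathbf Eq=\kappa(E)+o(1)$, this contradicts (5.2). ∎

We can now prove the main result.

THEOREM 5.2. (i) *For each $0\le t_0<1$ there exists $n_0$ such that, for $n\ge n_0$, every Borel set $E\subset SO(n)$ with $\Phi(-t_0)\le\mu(E)\le\Phi(t_0)$ satisfies*
$$\operatorname{Per}(E)\ge S_n(\mu(E)).$$
*Equality holds if and only if $E$ is a coordinate half-space.*

(ii) *For $n\ge5$ and $1/(n-3)<s^2<1$, the set $\{x:\langle a,xb\rangle\le s\}$ is not isoperimetric. Hence* (i) *fails for every $t_0>1$.*

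(iii) *For all sufficiently large $n$, the Cheeger constant of $SO(n)$ is*
$$\inf_{0<\mu(E)\le1/2}\frac{\operatorname{Per}(E)}{\mu(E)}=\frac{2\,\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}.$$

*Proof.* (i) By (1.1), $S_nS_n''=-m-(S_n')^2/m$ and $S_n'(1/2)=0$. By Stirling's formula,
$$S_n(1/2)=\sqrt{n-1}\,\varphi(0)\Bigl(1-\frac1{4n}+O(n^{-2})\Bigr).$$
The differential equation for $S_n/\sqrt{n-1}$ depends smoothly on $1/n$, and its limiting solution is $\varphi(t)$. Substituting $\varphi(t)(1+j/n)$ gives, to first order, $j''-tj'-2j=1-t^2$ with $j(0)=-1/4$ and $j'(0)=0$. Hence
$$\frac{S_n(v)}{\sqrt{n-1}}=\varphi(t)\Bigl(1+\frac{t^2-1}{4n}\Bigr)+O(n^{-2})\tag{5.3}$$
in $C^2$ on $|t|\le1$.

Choose $t_0<t_1<1$ and a smooth function $\zeta\ge0$ that vanishes on $[-t_0,t_0]$ and has $\zeta(\pm t_1)=2$. Let $E$ be any set that minimizes
$$\operatorname{Per}(E)-S_n(\mu(E))+\zeta(t)/\sqrt n\tag{5.4}$$
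over $|t|\le t_1$. The minimum is at most zero, as we see by taking a coordinate half-space of measure $1/2$. So (2.10) and (5.3) give $\zeta(t)\le1$ for large $n$. Hence $|t|<t_1$, and the same estimates show that $E$ is admissible, with $\psi$ independent of $y$.

Since $\operatorname{Per}(E)\le S_n(\mu(E))$ and $1-t^2\ge1-t_1^2>0$, comparison of (5.1) with (5.3) gives $\kappa(E)\ge1-o(1)$. By Proposition 4.2, it follows that $\mathbf E\delta\to0$ and $\|\mathbf EG\|^2\to1$. As $\operatorname{tr}G=2$, the largest eigenvalue $\beta$ of $\mathbf EG$ is at least $1/2-o(1)$. For a corresponding unit eigenvector $b$, (3.2) and (3.11) give
$$\mathbf E\delta\ge2\bigl(\beta-\mathbf E|Gb|^2\bigr)=2\beta(1-\beta)-o(1).$$
Therefore $\beta\to1$, and Proposition 3.4 applies. The minimizers were chosen arbitrarily, so for large $n$ every minimizer of (5.4) has the form $\{x:xb\in E'\}$.

By the Lévy–Schmidt isoperimetric theorem on ${\bf S}^{n-1}$, such a set has $\operatorname{Per}(E)\ge S_n(\mu(E))$, with equality only if $E'$ is a cap. So the minimum of (5.4) is zero, which proves the inequality. A set with $|t|\le t_0$ that gives equality is itself a minimizer of (5.4), and hence is a coordinate half-space.

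(ii) Let $s=\sin\theta$. The boundaries of the coordinate half-spaces with fixed $a$ and $b$ are parallel hypersurfaces with $H=-m\tan\theta$. So $P=-dH/d\theta=m+H^2/m$, and the hypothesis on $s$ says that $\tau^2>1/(m-2)$.

If the set were isoperimetric, then $Q$ would be nonnegative on functions of mean zero. Lemma 3.1 would then give $|Nw|=1$ for every unit vector $w$, which contradicts $\|N\|^2=2$. The last assertion follows because $\mu\{x_{11}\le t/\sqrt n\}\to\Phi(t)$.

(iii) The isoperimetric profile of a closed manifold with nonnegative Ricci curvature is concave [3]. So the infimum is attained at measure $1/2$, and by (i) it equals $2S_n(1/2)=2c_n$. ∎
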